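\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{Pa}{Paper}[section]
\newtheorem{theorem}[Pa]{{\bf Theorem}}
\newtheorem{lemma}[Pa]{{\bf Lemma}}
\newtheorem{proposition}[Pa]{{\bf Proposition}}
\newtheorem{corollary}[Pa]{{\bf Corollary}}
\newtheorem{example}[Pa]{{\bf Example}}
\numberwithin{equation}{section}

\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\F{{\mathbb F}}

\begin{document}

\title[Jordan structures under real static output feedback]
{Jordan structures under real static output feedback,
deadbeat control and matrix completion for generic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a real $n\times n$ matrix, $\gamma$ the dimension of its
centralizer and $\alpha$ its largest geometric multiplicity. Static output
feedback can make a generic system with $m$ inputs and $p$ outputs have a
state matrix similar to $X$ only if $\gamma\leq mp$. We show that a
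{\em real} gain exists whenever $\gamma+\delta\leq(m-1)(p-2)$ and
$2\alpha+2\leq\min(m,\,p-n/m)$. Here $\delta\leq n$ is a parity correction
which vanishes, for instance, if all real eigenvalues of $X$ have geometric
multiplicity one. If $m,p$ are even, $X={\rm diag}\{Y,Y\}$ and
$2\alpha\leq\min(m,p)$, then $\gamma\leq mp$ is necessary and sufficient.
If $\alpha\leq m$ and $n+\alpha\leq m\lfloor p/\alpha\rfloor$, one generic
set of systems serves all $X$ with multiplicities at most $\alpha$.

It follows that the minimal settling time of real static deadbeat control
of a generic system is asymptotic to $n^2/(mp)$ when
$\max(m,p)\ll n\ll mp$. The results carry over to the completion of a
generic real matrix in which one diagonal block is free.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:Introduction}

We begin with the setting. A real system with $n$ states, $m$ inputs and $p$
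outputs is given by
\[
F(s)=C(sI-A)^{-1}B,\qquad
A\in\R^{n\times n},\quad B\in\R^{n\times m},\quad C\in\R^{p\times n}.
\]
The static output feedback $u=Ky+u'$, with $K\in\R^{m\times p}$, replaces
$A$ by
\[
A_{\rm cl}=A+BKC.
\]
Alpay and Lewkowicz \cite{AL} characterized minimal realizations as those
in which such a feedback can move every pole. Their argument rests on the
largest geometric multiplicity among the eigenvalues of a matrix, denoted
by $\alpha(\cdot)$, and they tied the result to the completion of
$\left(\begin{smallmatrix}A&B\\ C&*\end{smallmatrix}\right)$. We address
the question which lies behind both problems: which matrices, up to
similarity, can actually be obtained?
\vskip 0.2cm

A property holds for a {\em generic} system if it holds outside a proper
algebraic subset of the space of real triples $(A,B,C)$. We call
$X\in\R^{n\times n}$ {\em generically assignable} if for a generic system
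there is a real $K$ such that $A_{\rm cl}$ is similar to $X$.
\vskip 0.2cm

Recall that the {\em Weyr numbers} of $X$ at $\lambda\in{\rm spect}(X)$
are the non-zero terms of the sequence
\[
w_j(\lambda)=\dim\ker(X-\lambda I)^j-\dim\ker(X-\lambda I)^{j-1},
\qquad j=1,2,\ldots
\]
Collect them, for all $\lambda\in\C$, into one list. Its sum is $n$, its
largest term is $\alpha(X)$, and the sum of its squares
\[
\gamma(X):=\sum_{\lambda,j}w_j(\lambda)^2
\]
is the dimension of the space of matrices commuting with $X$.

We now arrange the list in pairs. For non-real $\lambda$, the term
$w_j(\lambda)$ is paired with the equal term $w_j(\bar\lambda)$. At each
real $\lambda$, equal terms are paired as long as possible. The terms left
over are called {\em single}, and we set
\[
\delta(X):=\sum_{w~{\rm single}}2\lfloor w/2\rfloor .
\]
Always $\delta(X)\leq\min(n,\gamma(X)/2)$. One has $\delta(X)=0$ if, at
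each real eigenvalue, all Jordan blocks other than a largest one are of
even size. This includes the case of a single block at each real eigenvalue.
\vskip 0.2cm

Our main result is the following.

\begin{theorem}\label{Th:Main}
Let $X\in\R^{n\times n}$ and write $\alpha,\gamma,\delta$ for
$\alpha(X),\gamma(X),\delta(X)$.
\begin{itemize}
\item[(i)~~] If $\gamma>mp$, then for a generic system no gain, real or
complex, makes $A_{\rm cl}$ similar to $X$.
\item[(ii)~] If $~2\alpha+2\leq\min\left(m,~p-\frac{n}{m}\right)$ and
\begin{equation}\label{eq:Main}
\gamma+\delta\leq(m-1)(p-2),
\end{equation}
then $X$ is generically assignable.
\item[(iii)] Let $m$, $p$ and all Weyr numbers of $X$ be even, and let
$2\alpha\leq\min(m,p)$. Then $X$ is generically assignable if and only if
$\gamma\leq mp$.
\end{itemize}
\end{theorem}

For instance, if $\alpha=o(\min(m,p))$, and either $\delta=0$ or $n=o(mp)$,
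the threshold for real gains is $\gamma=(1+o(1))mp$. The Weyr numbers are
all even exactly when $X$ is similar to ${\rm diag}\{Y,Y\}$ with $Y$ real.
\vskip 0.2cm

In Theorem \ref{Th:Main} the exceptional systems may depend on $X$. The
second result treats a whole family of matrices at once.

\begin{theorem}\label{Th:Family}
Let $1\leq\alpha\leq m$ be an integer with
\begin{equation}\label{eq:Family}
n+\alpha\leq m\lfloor p/\alpha\rfloor .
\end{equation}
Then a generic system has the following property: for every
$X\in\R^{n\times n}$ with $\alpha(X)\leq\alpha$ there is a real $K$ such
that $A_{\rm cl}$ is similar to $X$.

Conversely, if a generic system has this property, then
$n\leq\frac{mp}{\alpha}+\frac{\alpha}{4}$.
\end{theorem}

For $\alpha=1$ condition \eqref{eq:Family} reads $n<mp$, which is the
condition in Wang's pole placement theorem \cite{Wa}. When $\alpha$ divides
$p$, the necessary and the sufficient bounds on $n$ differ by $5\alpha/4$.
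\vskip 0.2cm

In discrete time, $A_{\rm cl}^k=0$ means that every initial state is
brought to rest in $k$ steps (``deadbeat'' control). Let $T(n,m,p)$ be the
least $k$ such that a generic system admits a real $K$ with
$A_{\rm cl}^k=0$, and $T=\infty$ if there is no such $k$. Let $\gamma_k$ be
the least sum of squares of $k$ non-negative integers adding up to $n$. For
$t\geq n$ let $\kappa(t)$ be the least $k$ with $\gamma_k\leq t$.

\begin{corollary}\label{Co:Deadbeat}
The following is true.
\begin{itemize}
\item[(i)~~] If $~4\max(m,p)\leq n\leq(m-1)(p-6)$, then
\[
\kappa(mp)\leq T(n,m,p)\leq\kappa\big((m-1)(p-6)\big).
\]
\item[(ii)~] If $~n/\max(m,p)\to\infty$ and $n/(mp)\to 0$, then
$T(n,m,p)=(1+o(1))\frac{n^2}{mp}$.
\item[(iii)] If $m,p$ are even, $n\geq 2\max(m,p)$ and $mp/n$ is an even
integer dividing $n$, then $T(n,m,p)=\frac{n^2}{mp}$.
\end{itemize}
\end{corollary}

Finally we return to matrix completion.

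\begin{corollary}\label{Co:Completion}
Let $X$ be a real matrix of order $n+p$. Assume that one of the following
holds:
\begin{itemize}
\item[(a)] $2\alpha(X)+3+\frac{n}{p}\leq p$ and
$\gamma(X)+\delta(X)\leq(p-1)(p-2)$;
\item[(b)] $p$ and all Weyr numbers of $X$ are even, $2\alpha(X)\leq p$ and
$\gamma(X)\leq p^2$.
\end{itemize}
Then for generic $A\in\R^{n\times n}$, $B\in\R^{n\times p}$,
$C\in\R^{p\times n}$ there is $D\in\R^{p\times p}$ such that
$\left(\begin{smallmatrix}A&B\\ C&D\end{smallmatrix}\right)$ is similar to
$X$. If instead $\gamma(X)>p^2$, then generically there is no such $D$.
\end{corollary}

Section \ref{sec:Motivation} relates these results to earlier work.
Sections \ref{sec:Pencils} and \ref{sec:Subspaces} supply an algebraic and
a topological tool, which are combined in Section \ref{sec:Proof} to prove
Theorem \ref{Th:Main}. Theorem \ref{Th:Family} is proved in Section
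\ref{sec:Families} and the corollaries in Section \ref{sec:Applications}.

\section{Motivation}
\label{sec:Motivation}

We here describe the background and the origin of the methods.
\vskip 0.2cm

{\bf 1.~ Pole placement}\quad
Suppose that only the characteristic polynomial is prescribed. With complex
gains the condition for a generic system is $n\leq mp$, by Brockett and
Byrnes \cite{BB}. With real gains $n<mp$ suffices, by Wang \cite{Wa}, see
also \cite{LK}, \cite{RSW}. At $n=mp$ the real problem is unsolvable for an
open set of data when $m,p$ are even \cite{EG}; for a recent obstruction
with $m=3$, $p=4$ see \cite{Ha}. Thus a count of parameters does not by
itself settle a real problem. Theorem \ref{Th:Main}(iii) shows that for
doubled Jordan structures with $2\alpha\leq\min(m,p)$, and the same even
$m,p$, the count is decisive even when no parameter is left to spare.
\vskip 0.2cm

{\bf 2.~ Invariant polynomials}\quad
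For state feedback, the attainable similarity classes are given by
Rosenbrock's theorem \cite[Chapter 5]{Ro}. For dynamic output feedback,
sufficient conditions were found by Rosenbrock and Hayton \cite{RH}, and
generic systems were studied by Djaferis and Mitter \cite{DM}. Surveys are
\cite{Lo} and, for static feedback, \cite{SADG}. We know of no published
result which assigns derogatory matrices by real static output feedback
when $n$ is much larger than $m+p$ and $\gamma$ is close to $mp$.
\vskip 0.2cm

{\bf 3.~ Deadbeat control}\quad
Placing all poles at the origin guarantees only $A_{\rm cl}^n=0$. The
settling time is the size of the largest Jordan block, on which pole
placement has no say. With state feedback the generic minimal time is the
controllability index $\lceil n/m\rceil$. In the range of Corollary
\ref{Co:Deadbeat}(ii), the price of static output feedback is,
asymptotically, multiplication by the observability index
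$\lceil n/p\rceil$.
\vskip 0.2cm

{\bf 4.~ Matrix completion}\quad
Completing $\left(\begin{smallmatrix}A&B\\ C&*\end{smallmatrix}\right)$ to
given spectral data is one of the block completion problems of de Oliveira,
see \cite{Cr}, and its difficulty is pointed out in \cite[Section 2]{AL}.
For characteristic polynomials of generic complex completions see
\cite{HRW}, \cite{KRW}. Corollary \ref{Co:Completion} concerns real
completions and the whole similarity class.
\vskip 0.2cm

{\bf 5.~ The method}\quad
A Weyr number $w$ imposes on the gain a Schubert condition whose diagram is
a $w\times w$ square. Two known ideas produce real solutions of such
conditions.

The first, from \cite{Wa} and \cite{LK}, is to perturb a {\em dependent}
gain, that is, one for which the closed loop determinant vanishes
identically. The second is due to Feh\'er and Matszangosz \cite{FM1},
\cite{FM2}. By means of Pontryagin classes and circle actions they showed
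that a real Schubert problem with doubled diagrams is solvable whenever the
halved complex problem is. (For lower bounds in the case of osculating
flags, including conjugate pairs, see \cite{MT}.)

Taken alone, the first idea reaches the parameter count only when the Weyr
numbers are essentially all equal, and the second only when they are even.
Theorem \ref{Th:Main}(ii) comes from combining them. A dependent gain
supplies one null vector at every point of the plane, at a cost of about
$n$ parameters. This turns each square into a $w\times(w-1)$ rectangle. Its
area is even, and we show that a conjugate pair of such rectangles can be
halved. The total cost is then about $n+\sum w(w-1)=\gamma$. Jordan chains
are created afterwards, by letting points collide.
\vskip 0.2cm

{\bf 6.~ Limitations}\quad
We do not know whether the term $\delta$ in \eqref{eq:Main} is needed, nor
whether $(m-1)(p-2)$ may be replaced by $mp-1$. The proof of Theorem
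\ref{Th:Main} establishes existence and does not construct the gain.

\section{Perturbation of real pencils}
\label{sec:Pencils}

In this section we show that rank conditions at distinct points suffice to
obtain a prescribed Jordan structure after an arbitrarily small real
perturbation. The pencils may be singular. Over $\C$ the closures of orbits
of pencils were described by Pokrzywa \cite{Po}. Since we need real
perturbations, we argue directly.
\vskip 0.2cm

A {\em pattern} is a finite list of triples $(\lambda_i,w_i,f_i)$ with
integers $w_i\geq 1$, where either $f_i=1$ and $\lambda_i\in\R$, or $f_i=2$
and $\lambda_i\in\C$. Its {\em size} is $\sum f_iw_i$. It is {\em separated}
if $\lambda_i\notin\R$ whenever $f_i=2$, and
$\lambda_i\notin\{\lambda_j,\bar\lambda_j\}$ for $i\neq j$. Convergence of
patterns means convergence of the $\lambda_i$, with $w_i,f_i$ fixed. Every
pattern is a limit of separated ones.

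A real matrix {\em has} a given pattern if its Weyr numbers are obtained as
follows: each triple contributes $w_i$ at $\lambda_i$ and, if $f_i=2$,
another $w_i$ at $\bar\lambda_i$. The pairing in the Introduction gives a
pattern of $X$, with $f_i=1$ for the single terms and $f_i=2$ for the pairs.

A square pencil $M(s)=sE-H$ {\em satisfies} a pattern if
$\dim\ker M(\lambda_i)\geq w_i$ for all $i$.

\begin{lemma}\label{L:Staircase}
Let a real $h\times h$ pencil $M$ satisfy a separated pattern of size $h$.
Then there are real orthogonal $U,V$ such that $UMV$ is block upper
triangular, with diagonal blocks $M_i$ of order $f_iw_i$ and
$\dim\ker M_i(\lambda_i)\geq w_i$.
\end{lemma}

{\bf Proof}\quad
For $i\geq 2$ choose $Z_i$ with $w_i$ independent rows, real if $f_i=1$,
such that $Z_iH=\lambda_iZ_iE$. Put
\[
\mathcal W=\{y\in\R^h:~Z_iy=0~~{\rm for~all}~i\geq 2\},\qquad
\mathcal V=\{x\in\R^h:~Ex\in\mathcal W\}.
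\]
Both spaces have dimension at least $f_1w_1$, and
$H\mathcal V\subset\mathcal W$.

Take $\mathcal N\subset\ker M(\lambda_1)$ of dimension $w_1$, spanned by
real vectors if $f_1=1$. For $v\in\mathcal N$ and $i\geq 2$,
\[
(\lambda_1-\lambda_i)Z_iEv=0,\qquad(\bar\lambda_1-\lambda_i)Z_iE\bar v=0.
\]
Hence the real span $\mathcal V_0$ of the real and imaginary parts of the
vectors of $\mathcal N$ lies in $\mathcal V$. Also
$H\mathcal V_0\subset E\mathcal V_0$.

If $f_1=1$, let $\mathcal V_1=\mathcal V_0$. If $f_1=2$, let
$z=\dim(\mathcal N\cap\overline{\mathcal N})$. Both $E$ and $H$ vanish on
this intersection, so $\dim\mathcal V_0=2w_1-z$ and
$\dim E\mathcal V_0\leq 2w_1-2z$. Enlarge $\mathcal V_0$ by $z$ vectors of
$\mathcal V$ to a space $\mathcal V_1$ of dimension $2w_1$.

In both cases $E\mathcal V_1+H\mathcal V_1$ is a subspace of $\mathcal W$
of dimension at most $f_1w_1$. Enlarge it to
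$\mathcal W_1\subset\mathcal W$ of dimension $f_1w_1$. In orthonormal bases
extending bases of $\mathcal V_1$ and $\mathcal W_1$, the pencil is block
upper triangular and its first block is as required. The $Z_i$ vanish on
$\mathcal W_1$, so the second diagonal block satisfies the rest of the
pattern. Induction completes the proof.
\qed

\begin{lemma}\label{L:Limit}
Let $Y\in\R^{h\times h}$ have a given pattern. Let $M$ be a limit of real
$h\times h$ pencils which satisfy separated patterns converging to the given
one. Then $M$ is a limit of pencils $S(sI-Y)S'$ with $S,S'$ real and
non-singular.
\end{lemma}

{\bf Proof}\quad
Apply Lemma \ref{L:Staircase} along the sequence. As the orthogonal group
is compact, we may assume that $M$ is block upper triangular, each diagonal
block being a limit of blocks as in that lemma. Consider one diagonal
block, say $sE-H$, with its triple $(\lambda,w,f)$.
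\vskip 0.2cm

(a) Let $f=1$. Then the block equals $(s-\lambda)E$.
\vskip 0.2cm

(b) Let $f=2$ and $\lambda\in\R$. Translating $s$ in each term of the
sequence, we may take $\lambda=0$ and the approximating points to be
${\rm i}\epsilon_k$, with real $\epsilon_k\neq 0$. The matrix
$H_k-{\rm i}\epsilon_kE_k$ has rank at most $w$. Its real form is
equivalent to
$\left(\begin{smallmatrix}H_k&-\epsilon_k^2E_k\\ E_k&H_k\end{smallmatrix}\right)$.
In the limit,
\[
2\rho+\rho'={\rm rank}\left(\begin{smallmatrix}H&0\\ E&H\end{smallmatrix}\right)
\leq 2w,
\]
where $\rho={\rm rank}\,H$ and $\rho'$ is the rank of the map
$\ker H\to\R^{2w}/{\rm ran}\,H$ induced by $E$. The kernel of this map has
dimension $2w-\rho-\rho'$. Choose $\mathcal V\subset\ker H$ of dimension
$w$, meeting this kernel in as large a subspace as possible. Then
\[
\dim(E\mathcal V+{\rm ran}\,H)=\rho+\max(0,~\rho+\rho'-w)\leq w.
\]
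Enlarge this space to $\mathcal W$ of dimension $w$. In bases adapted to
$\mathcal V$ and $\mathcal W$, the block is upper triangular with two
diagonal blocks of order $w$, both of the form (a).
\vskip 0.2cm

(c) Let $f=2$ and $\lambda\notin\R$. After a real affine change of $s$,
take $\lambda={\rm i}$. Choose $\mathcal N\subset\ker({\rm i}E-H)$ of
dimension $w$. Extend a real basis $e_1,\ldots,e_z$ of
$\mathcal N\cap\overline{\mathcal N}$ by $v_1,\ldots,v_{w-z}$ to a basis of
$\mathcal N$. The vectors $e_j$, ${\rm Re}\,v_j$, ${\rm Im}\,v_j$ are
independent. Complete them by $x_1,\ldots,x_z$ to a basis of $\R^{2w}$.

We have $Ee_j=He_j=0$. Change only these values, to
\[
Ee_j=\epsilon Hx_j,\qquad He_j=-\epsilon Ex_j,
\]
with small $\epsilon>0$. Now ${\rm i}E-H$ annihilates all $v_j$ and all
$e_j+{\rm i}\epsilon x_j$. Together with their conjugates, these vectors
form a basis of $\C^{2w}$. Thus the perturbed block is $E(sI-Y_0)$, with
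$Y_0$ real and similar over $\C$ to
${\rm diag}\{\lambda I_w,\bar\lambda I_w\}$.
\vskip 0.2cm

Each diagonal block is now of the form $E_i(sI-Y_i)$, and a further small
perturbation makes every $E_i$ non-singular. The whole pencil then equals
$S(sI-Y')$, where $S$ is non-singular and $Y'$ is block upper triangular
with diagonal blocks $Y_i$. It remains to see that $Y'$ is similar to $Y$
for a generic real choice of the blocks above the diagonal.

Over $\C$, diagonalize the $Y_i$ and separate distinct eigenvalues by a
block triangular similarity. The part of $Y'$ at an eigenvalue $\lambda$
becomes $\lambda I+U_\lambda$, where $U_\lambda$ is strictly block upper
triangular and the block sizes are the Weyr numbers of $Y$ at $\lambda$, in
some order. It is classical that a generic strictly block upper triangular
matrix has the block sizes as its Weyr numbers, see
\cite[Section 7.2]{CM}. Therefore
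\[
{\rm rank}(Y'-\lambda I)^j\leq{\rm rank}(Y-\lambda I)^j
\qquad{\rm for~all}~\lambda,j.
\]
Equality holds throughout for some complex choice of the upper blocks,
namely a direct sum of generic $U_\lambda$. It thus holds on a non-empty
Zariski open set, which contains a dense set of real choices.
\qed
\vskip 0.2cm

We next apply this to systems. A {\em generalized gain} is a real
$m\times(p+m)$ matrix $G=(G_y~~G_u)$ of rank $m$. It stands for the
relation $G_yy+G_uu=0$. The closed loop pencil, in the variables $(x,u,y)$,
is
\begin{equation}\label{eq:Pencil}
M_G(s)=\left(\begin{matrix}sI-A&-B&0\\ -C&0&I_p\\ 0&G_u&G_y\end{matrix}\right).
\end{equation}
Its determinant has degree $n$ if and only if $G_u$ is non-singular. In
that case $M_G$ is strictly equivalent to
${\rm diag}\{sI-A_{\rm cl},~I_{m+p}\}$, with $K=-G_u^{-1}G_y$.

\begin{proposition}\label{P:Density}
Let a system $(A,B,C)$ and a pattern of $X\in\R^{n\times n}$ be given.
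Suppose that there are separated patterns converging to it, each satisfied
by $M_G$ for some generalized gain $G$. Then arbitrarily close to
$(A,B,C)$ there are systems for which $A_{\rm cl}$ is similar to $X$ for
some real $K$.
\end{proposition}

{\bf Proof}\quad
Normalize the gains to have orthonormal rows, and pass to a subsequence
converging to a generalized gain $G$. Subtracting a common multiple of $I$
from $A$ and $X$, assume that $X$ is non-singular.

The reversed pencils $tM_G(1/t)$ have nullity $m+p$ at $t=0$. Replace each
$\lambda_i$ by $1/\lambda_i$ and adjoin the triple $(0,m+p,1)$. Lemma
\ref{L:Limit} applies, with $Y={\rm diag}\{X^{-1},0_{m+p}\}$. Reversing
again, we obtain real pencils $M'$, arbitrarily close to $M_G$ and strictly
equivalent to ${\rm diag}\{sI-X,~I_{m+p}\}$.

We restore the form \eqref{eq:Pencil} by row and column operations close to
the identity. The leading coefficient of $M'$ has rank $n$, so block
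elimination makes it ${\rm diag}\{I_n,0\}$. The blocks $(3,2)$ and $(3,3)$
together have full row rank, so adding combinations of the last two block
columns to the first one clears the block $(3,1)$. Multiply the second
block row so that the block $(2,3)$ becomes $I_p$. Use this block to clear
$(1,3)$ by a row operation and then $(2,2)$ by a column operation.

The result is the pencil \eqref{eq:Pencil} of a nearby system and a nearby
gain. Its determinant has degree $n$, so the gain is an ordinary one, and
$A_{\rm cl}$ has the invariant polynomials of $X$.
\qed

\section{Real subspaces with prescribed intersections}
\label{sec:Subspaces}

We here find real solutions of the rank conditions. We start with a fact on
the complex Grassmannian whose Schubert classes $\sigma_\mu$ are indexed by
the partitions with at most $a$ parts, each at most $b$. Write
$\sigma_{x\times y}$ when $\mu$ consists of $x$ parts equal to $y$.

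We use Horn's criterion, a theorem of Klyachko \cite{Kl} and Knutson and
Tao \cite{KT}, in the form proved in \cite{Be}. It says that
$\prod_i\sigma_{\mu^i}\neq 0$ if and only if
\begin{equation}\label{eq:Horn}
\sum_i\sum_{j\in I_i}\mu^i_j\leq db
\end{equation}
for every $1\leq d\leq a$ and all $d$-element sets
$I_i\subset\{1,\ldots,a\}$ whose Schubert classes have a non-zero product
in the Grassmannian ${\rm Gr}(d,\C^a)$. The class of
$\{j_1<\cdots<j_d\}$ there has codimension $\sum_t(a-d+t-j_t)$.

\begin{lemma}\label{L:Rectangles}
If $x_i\leq a/2$, $y_i\leq b/2$ and $\sum x_iy_i=ab$, then
$\prod_i\sigma_{x_i\times y_i}\neq 0$.
\end{lemma}

{\bf Proof}\quad
For $d=a$, \eqref{eq:Horn} is an equality. Let $d<a$, let $u_i$ be the
number of elements of $I_i$ not exceeding $x_i$, and put
\[
\xi_i=\frac{u_i}{d},\qquad\eta_i=\frac{x_i-u_i}{a-d},\qquad
z_i=\frac{x_i}{a},\qquad\tau_i=\frac{y_i}{b}.
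\]
All these lie in $[0,1]$, and $z_i=\frac da\xi_i+(1-\frac da)\eta_i$.
Inequality \eqref{eq:Horn} says that $\sum\tau_i\xi_i\leq 1$. As
$\sum\tau_iz_i=1$, it is equivalent to $\sum\tau_i(\xi_i-\eta_i)\leq 0$.

The class of $I_i$ has codimension at least $u_i(a-d-x_i+u_i)$, and these
codimensions add up to at most $d(a-d)$. Thus
$\sum\xi_i(1-\eta_i)\leq 1$. It therefore suffices to show, for each $i$,
that
\[
\tau(\xi-\eta)\leq\xi(1-\eta)-\tau z .
\]
This is linear in $\tau\in[0,\frac12]$ and holds at $\tau=0$. At
$\tau=\frac12$ it reads $\xi+\eta-2\xi\eta\geq z$, which is symmetric in
$\xi,\eta$. Taking $\eta\leq z\leq\xi$ and using $z\leq\frac12$,
\[
\xi+\eta-2\xi\eta=\eta+\xi(1-2\eta)\geq\eta+z(1-2\eta)=z+\eta(1-2z)\geq z.
\]
\qed
\vskip 0.2cm

For an integer $x$, write $\hat x=2\lceil x/2\rceil$.

\begin{proposition}\label{P:Real}
Let finitely many linear maps $\Phi_i:\F_i^{\,l_i}\to\F_i^{\,m+q}$ be
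given, where $\F_i$ is $\R$ or $\C$. Let $x_i,y_i\geq 1$ be integers with
\[
x_i=m-l_i+y_i,\qquad 2\hat x_i\leq m,\qquad 2\hat y_i\leq q,
\]
and with $x_iy_i$ even whenever $\F_i=\C$. Assume that
\begin{equation}\label{eq:Cost}
\sum_{\F_i=\R}\hat x_i\hat y_i+\sum_{\F_i=\C}2x_iy_i
\leq 4\lfloor m/2\rfloor\lfloor q/2\rfloor .
\end{equation}
Then there is a $q$-dimensional subspace $\mathcal K\subset\R^{m+q}$ such
that
\[
\dim_{\F_i}\Phi_i^{-1}(\mathcal K\otimes\F_i)\geq y_i\qquad{\rm for~all}~i.
\]
\end{proposition}

Note that no genericity is required of the $\Phi_i$.
\vskip 0.2cm

{\bf Proof}\quad
We may assume that there is at least one map, so $m,q\geq 4$.
\vskip 0.2cm

{\em Reduction to even data.}\quad
If $q$ is odd, pass to the quotient of $\R^{m+q}$ by a line. If $m$ is odd,
seek $\mathcal K$ in a fixed hyperplane, and restrict each $\Phi_i$ to a
subspace of dimension $l_i-1$ which is mapped into that hyperplane (or its
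complexification). Neither step changes $x_i,y_i$. So let $m=2a$ and
$q=2b$, where $\hat x_i\leq a$ and $\hat y_i\leq b$.

Let $\F_i=\R$. If $x_i$ is odd, delete a column of $\Phi_i$, which raises
$x_i$ by one. If $y_i$ is odd, append a column and raise $y_i$ by one. The
new condition implies the old one, so we may assume that $x_i,y_i$, and
hence $l_i$, are even.

All terms in \eqref{eq:Cost} are multiples of $4$. Adjoining arbitrary real
maps with $x_i=y_i=2$, we may assume equality there.
\vskip 0.2cm

{\em An Euler number.}\quad
Consider the compact manifold and the real vector bundle
\[
\mathcal M={\rm Gr}(q,\R^{m+q})\times\prod_i{\rm Gr}(y_i,\F_i^{\,l_i}),
\qquad
\mathcal E=\bigoplus_i{\rm Hom}_{\F_i}(\mathcal T_i,~\mathcal Q\otimes\F_i).
\]
Here $\mathcal Q$ has fibre $\R^{m+q}/\mathcal K$ and the $\mathcal T_i$
are the tautological subbundles. The maps $\Phi_i$ define a section of
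$\mathcal E$, and a zero of this section gives the required $\mathcal K$.

Equality in \eqref{eq:Cost} means that
${\rm rank}\,\mathcal E=\dim\mathcal M$. Real Grassmannians of
even-dimensional spaces are orientable, and so are tensor products of real
bundles of even ranks. Hence $\mathcal M$ and $\mathcal E$ are orientable.
It suffices to show that the Euler number of $\mathcal E$ is not zero.
\vskip 0.2cm

{\em A circle action.}\quad
Identify $\R^{m+q}$ with $\C^{a+b}$, and each $\R^{l_i}$ with $\C^{l_i/2}$,
and let the unit circle act by scalar multiplication. When $\F_i=\C$, let
it act on $\C^{l_i}$ with weight $1$ on $l_i^+=\lceil l_i/2\rceil$
coordinates and with weight $-1$ on the other $l_i^-$ coordinates. The
circle then acts on $\mathcal M$ and on $\mathcal E$.

The components of the fixed set are the products
\[
\mathcal F={\rm Gr}(b,\C^{a+b})\times
\prod_{\F_i=\R}{\rm Gr}(\tfrac{y_i}2,\C^{l_i/2})\times
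\prod_{\F_i=\C}{\rm Gr}(y_i^+,\C^{l_i^+})\times{\rm Gr}(y_i^-,\C^{l_i^-}),
\]
where $y_i^++y_i^-=y_i$. On $\mathcal F$ the bundle $\mathcal Q$ is complex
of rank $a$, and
$\mathcal Q\otimes_\R\C=\mathcal Q\oplus\overline{\mathcal Q}$ with weights
$1$ and $-1$. The invariant part $\mathcal E_0$ of
$\mathcal E|_{\mathcal F}$ is therefore the sum of the bundles
\[
{\rm Hom}_\C(\mathcal T_i,\mathcal Q)\quad(\F_i=\R),\qquad
{\rm Hom}_\C(\mathcal T_i^+,\mathcal Q)\oplus
{\rm Hom}_\C(\mathcal T_i^-,\overline{\mathcal Q})\quad(\F_i=\C).
\]
For $\F_i=\C$ put $x_i^\pm=a-l_i^\pm+y_i^\pm$. Write
$y_i^\pm=\frac{y_i}2\pm t_i$ and $l_i^\pm=\frac{l_i}2\pm e_i$, so that
$e_i\in\{0,\frac12\}$. Then $x_i^\pm=\frac{x_i}2\pm(t_i-e_i)$ and
\begin{equation}\label{eq:Excess}
\begin{split}
{\rm rank}_\C\,\mathcal E_0-\dim_\C\mathcal F
&=\sum_{\F_i=\R}\frac{x_iy_i}4+\sum_{\F_i=\C}(x_i^+y_i^++x_i^-y_i^-)-ab\\
&=2\sum_{\F_i=\C}t_i(t_i-e_i).
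\end{split}
\end{equation}
Since $t_i\in\frac{y_i}2+\mathbb Z$, each term of the last sum is
non-negative. If $y_i$ is even, the term vanishes only for $t_i=0$. If
$y_i$ is odd, then $x_i$ is even, so $l_i$ is odd, $e_i=\frac12$, and the
term vanishes only for $t_i=\frac12$.

Thus \eqref{eq:Excess} is zero on exactly one component $\mathcal F_0$, and
positive on all others. On $\mathcal F_0$ the numbers $x_i^\pm$ and
$y_i^\pm$ are $x_i/2$ and $y_i/2$, rounded up or down. This component is
not empty, as $x_i^\pm\leq a$ gives $y_i^\pm\leq l_i^\pm$.
\vskip 0.2cm

{\em Localization.}\quad
By the localization formula \cite{AB},
\[
\int_{\mathcal M}e(\mathcal E)=\sum_{\mathcal F}\int_{\mathcal F}
e(\mathcal E_0)\,\frac{e_{S^1}(\mathcal E/\mathcal E_0)}
{e_{S^1}(N_{\mathcal F})},
\]
where $N_{\mathcal F}$ is the normal bundle and $e_{S^1}$ is the
equivariant Euler class. For $\mathcal F\neq\mathcal F_0$ the class
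$e(\mathcal E_0)$ vanishes, its degree being too large. On $\mathcal F_0$
it has top degree, so the fraction contributes only a quotient of products
of non-zero weights. The Euler number is thus a non-zero multiple of
$\int_{\mathcal F_0}e(\mathcal E_0)$.

Conjugate the complex structure of the summands
${\rm Hom}_\C(\mathcal T_i^-,\overline{\mathcal Q})$, and apply complex
conjugation to the corresponding Grassmannians. This affects only the sign,
and now every summand has the form ${\rm Hom}_\C(\mathcal T,\mathcal Q)$.
By the Thom--Porteous formula \cite[Chapter 14]{Fu}, integrating its top
Chern class over the factor ${\rm Gr}(y,\C^l)$ gives the class
$\sigma_{x\times y}$, with $x=a-l+y$. Hence
\[
\int_{\mathcal F_0}e(\mathcal E_0)=\pm\int
\prod_{\F_i=\R}\sigma_{\frac{x_i}2\times\frac{y_i}2}
\prod_{\F_i=\C}\sigma_{x_i^+\times y_i^+}\,\sigma_{x_i^-\times y_i^-}.
\]
The sides of these rectangles are at most $\hat x_i/2\leq a/2$ and
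$\hat y_i/2\leq b/2$, and their areas add up to $ab$. By Lemma
\ref{L:Rectangles} the integral is not zero.
\qed

\section{Proof of Theorem \ref{Th:Main}}
\label{sec:Proof}

(i)\quad The complex similarity class of $X$ has dimension $n^2-\gamma$.
The triples $(X'-BKC,B,C)$ with $X'$ in this class form a constructible set
of dimension at most $n^2-\gamma+mp+nm+np$. If $\gamma>mp$, a non-zero
polynomial vanishes on this set.
\vskip 0.2cm

(ii) and (iii)\quad The necessity in (iii) follows from (i), so we prove
sufficiency.

By the Tarski--Seidenberg theorem, the systems to which $X$ can be assigned
by a real gain form a semialgebraic set. A semialgebraic set with empty
interior lies in a proper algebraic subset, see \cite[Chapter 2]{BCR}.
Applied to the complement, this shows that it suffices to prove
{\em density}.

Fix a system with $(A,B)$ controllable; such systems are dense. Recall, see
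e.g. \cite[Chapter 6]{Ka}, that there are real polynomial matrices $N(s)$
and $\Delta(s)$, of sizes $n\times m$ and $m\times m$, with
\begin{equation}\label{eq:Fraction}
(sI-A)N(s)=B\Delta(s),
\end{equation}
such that $\left(\begin{smallmatrix}N\\ \Delta\end{smallmatrix}\right)$ has
rank $m$ at every point of $\C$. Its column degrees are the
controllability indices $\nu_1\leq\cdots\leq\nu_m$, whose sum is $n$. Put
\begin{equation}\label{eq:Phi}
\Phi(s)=\left(\begin{matrix}CN(s)\\ \Delta(s)\end{matrix}\right).
\end{equation}
If $G\Phi(\lambda)\xi=0$, then the vector with components
$N(\lambda)\xi$, $\Delta(\lambda)\xi$, $CN(\lambda)\xi$ lies in
$\ker M_G(\lambda)$. Hence
\[
\dim\ker M_G(\lambda)\geq\dim\ker G\Phi(\lambda).
\]
Take the pattern of $X$ given by the pairing in the Introduction, and any
separated pattern $(\lambda_i,w_i,f_i)$ with the same $w_i,f_i$. By
Proposition \ref{P:Density}, it remains to find a generalized gain with
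\begin{equation}\label{eq:Goal}
\dim\ker G\Phi(\lambda_i)\geq w_i\qquad{\rm for~all}~i.
\end{equation}
Let $\F_i=\R$ if $f_i=1$, and $\F_i=\C$ if $f_i=2$.
\vskip 0.2cm

In case (iii), apply Proposition \ref{P:Real} with $q=p$,
$\Phi_i=\Phi(\lambda_i)$ and $x_i=y_i=w_i$. Condition \eqref{eq:Cost} reads
$\gamma\leq mp$. Any $G$ with kernel $\mathcal K$ satisfies
\eqref{eq:Goal}.
\vskip 0.2cm

In case (ii), note that $\nu_1\leq\lfloor n/m\rfloor$. So the coefficients
of the first column of $\Phi$ lie in a subspace
$\mathcal W\subset\R^{p+m}$ of dimension $\lfloor n/m\rfloor+1$. Identify
$\R^{p+m}/\mathcal W$ with $\R^{m+q}$, where
\[
q=p-1-\lfloor n/m\rfloor .
\]
For each $i$ with $w_i\geq 2$, let $\Phi_i$ consist of the last $m-1$
columns of $\Phi(\lambda_i)$, taken modulo $\mathcal W$. Put $x_i=w_i$ and
$y_i=w_i-1$. Then $x_iy_i$ is even, and
\[
2\hat x_i\leq 2\alpha+2\leq m,\qquad 2\hat y_i\leq 2\alpha\leq q,\qquad
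\hat x_i\hat y_i=w_i(w_i-1)+2\lfloor w_i/2\rfloor .
\]
The left side of \eqref{eq:Cost} is therefore $\gamma-n+\delta$. By
\eqref{eq:Main},
\[
\gamma-n+\delta\leq(m-1)\left(p-2-\tfrac nm\right)\leq(m-1)(q-1)
\leq 4\lfloor m/2\rfloor\lfloor q/2\rfloor .
\]
Proposition \ref{P:Real} gives a subspace $\mathcal K$. Its preimage in
$\R^{p+m}$ has dimension $p$, and we take $G$ with this kernel.

The first column of $G\Phi(s)$ vanishes identically. At $\lambda_i$ the
remaining columns have nullity at least $w_i-1$. This is \eqref{eq:Goal},
and the proof is complete.
\qed

\section{Families of Jordan structures}
\label{sec:Families}

In this section we prove Theorem \ref{Th:Family}. We follow the
linearization argument of \cite{Wa}, \cite{LK}, \cite{RSW}, but around a
gain which annihilates $\alpha$ columns of $\Phi$ rather than one.

Call a list of integers {\em balanced} if its terms differ by at most one.
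Two known facts will be used.
\begin{itemize}
\item[(F1)] For a generic $m\times(m-\alpha)$ polynomial matrix $R_2$ with
prescribed column degrees, the columns form a minimal basis. That is, $R_2$
is column reduced and has a polynomial left inverse. A minimal basis $Z$ of
its left null-space, of size $\alpha\times m$, has balanced row degrees,
whose sum is that of the column degrees of $R_2$. See \cite{DV}.
\item[(F2)] Let $\alpha(X)\leq\alpha$ and let $k_1,\ldots,k_\alpha\geq 0$
be balanced, with sum $n$. Then some real column reduced
$\alpha\times\alpha$ polynomial matrix with column degrees $k_j$ has the
same non-constant invariant polynomials as $X$. This is a case of
Rosenbrock's theorem, see \cite[Chapter 5]{Ro}, \cite[Section 7.2]{Ka},
since a balanced list is majorized by every integer list of the same length
and sum.
\end{itemize}

{\bf Proof of Theorem \ref{Th:Family}}\quad
For the converse, take $X$ nilpotent with Weyr numbers
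$\alpha,\ldots,\alpha$ and a remainder $r$, $0\leq r<\alpha$. Then
$\gamma(X)=\alpha n-r(\alpha-r)\geq\alpha n-\alpha^2/4$, and Theorem
\ref{Th:Main}(i) applies.

Now assume \eqref{eq:Family}. The systems with the stated property form a
semialgebraic set, so again it suffices to prove density.
\vskip 0.2cm

{\em A dense set of systems.}\quad
Start with a system whose controllability indices are balanced, that is,
$\nu_j=\lfloor(n+j-1)/m\rfloor$. Split the matrix \eqref{eq:Phi} as
$\Phi=(\Phi_1~~\Phi_2)$, where $\Phi_1$ has $\alpha$ columns. By
\eqref{eq:Family}, $\nu_\alpha+1\leq\lfloor p/\alpha\rfloor$. So the columns
of $\Phi_1$ have $\sum_{j\leq\alpha}(\nu_j+1)\leq p$ coefficient vectors.
Perturb first $\Phi_1$ and then $\Phi_2$, within the degree bounds $\nu_j$,
so that:
\begin{itemize}
\item[(a)] these coefficient vectors are linearly independent;
\item[(b)] for some generalized gain $G_0$ with $G_0\Phi_1=0$, the matrix
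$R_2=G_0\Phi_2$ is as in (F1), with column degrees
$\nu_{\alpha+1},\ldots,\nu_m$.
\end{itemize}

The rows of $N$ form a basis of the polynomial rows whose $j$-th entry has
degree less than $\nu_j$. Together with the rows of the perturbed $\Delta$,
they form a basis of those with degrees at most $\nu_j$. Hence
\eqref{eq:Fraction} determines a nearby pair $(A,B)$. After we subtract a
small constant multiple of $\Delta$ from the upper block of $\Phi$, that
block equals $CN$ for a nearby $C$. This row operation preserves (a) and
(b). Thus the systems satisfying (a) and (b) are dense. Fix one, and let
$\alpha(X)\leq\alpha$.
\vskip 0.2cm

{\em The limiting problem.}\quad
Let $\mu_1\geq\cdots\geq\mu_\alpha$ be the row degrees of $Z$. The numbers
$k_j=\mu_j+\nu_j$, $j\leq\alpha$, are balanced and their sum is $n$. Take
$\Theta$ as in (F2), and multiply it on the left by a constant matrix so
that its leading column coefficients form the identity. For $i\neq j$ we
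then have $\deg\Theta_{ij}\leq k_j-1$. Hence
$\deg\Theta_{ij}\leq\mu_i+\nu_j$ for all $i,j$.

Let $d=\nu_j$ with $j\leq\alpha$. On the polynomial vectors of degree at
most $d$, the map $r\mapsto Zr$ has a kernel of dimension
$\sum_{l>\alpha}(d+1-\nu_l)$, because $R_2$ is a minimal basis and
$\nu_l\leq d+1$. Its rank is thus $\sum_i(\mu_i+d+1)$. So it is onto the
vectors whose $i$-th entry has degree at most $\mu_i+d$. Consequently
$\Theta=ZR_1$ for some $R_1$ with column degrees at most
$\nu_1,\ldots,\nu_\alpha$.

Put $R=(R_1~~R_2)$. Since $Z$ maps $\R[s]^m$ onto $\R[s]^\alpha$ with
kernel $R_2\R[s]^{m-\alpha}$, the cokernels of $R$ and $\Theta$ are
isomorphic. Both are thus isomorphic to $\R^n$, with $s$ acting as $X$.
In other words, for some $J\in\R^{n\times m}$ the map
\[
\pi_J:\R[s]^m\to\R^n,\qquad
\pi_J\Big(\sum_kr_ks^k\Big)=\sum_kX^kJr_k,
\]
is onto, with kernel $R\,\R[s]^m$. As $\deg\det R=n$, the matrix $R$ is
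column reduced with column degrees $\nu_j$. Division by $R$ shows that
$\pi_J$ is already onto on the vectors of degree less than $\nu_m$, and
hence on those of degree at most $\nu_1$.
\vskip 0.2cm

{\em Perturbation.}\quad
Apply $\pi$ to matrices column by column, and consider the equations
\[
\pi_{J'}(G_1\Phi_1)=0,\qquad\pi_{J'}\big((G_0+\epsilon G_1)\Phi_2\big)=0
\]
in the real unknowns $J'$ and $G_1$. At $\epsilon=0$ they are solved by
$J'=J$ and any $G_1$ with $G_1\Phi_1=R_1$, which exists by (a).

At this point the differential is onto. Indeed, the second equation does
not involve $G_1$, and it is onto in $J'$ because $R_2$ has a polynomial
left inverse. The first equation is onto in $G_1$, by (a) and the preceding
paragraph. By the implicit function theorem there is a nearby solution for
small $\epsilon\neq 0$.

For this solution put $G=G_0+\epsilon G_1$. Then
\[
G\Phi=R'\,{\rm diag}\{\epsilon I_\alpha,~I_{m-\alpha}\}
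\]
with $R'$ close to $R$, so $\deg\det G\Phi=n$. Also $\pi_{J'}$ is onto. Its
kernel contains $G\Phi\,\R[s]^m$, and both have codimension $n$, so they
coincide. Thus $G\Phi$ has the non-constant invariant polynomials of $X$.

The leading column coefficients of $G\Phi$ are those of $\Delta$ multiplied
by $G_u$, so $G_u$ is non-singular. With $K=-G_u^{-1}G_y$ we get
$G\Phi=G_u(\Delta-KCN)$. The non-constant invariant polynomials of
$\Delta-KCN$ are those of $A+BKC$, see \cite[Section 7.2]{Ka}, and the
proof is complete.
\qed

\section{Deadbeat control and matrix completion}
\label{sec:Applications}

{\bf Proof of Corollary \ref{Co:Deadbeat}}\quad
If $X^k=0$, then $X$ has at most $k$ Weyr numbers, so
$\gamma(X)\geq\gamma_k\geq n^2/k$. There are finitely many nilpotent
similarity classes. Hence Theorem \ref{Th:Main}(i) gives, in all three
cases,
\[
T(n,m,p)\geq\kappa(mp)\geq\frac{n^2}{mp}.
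\]

(i)\quad Let $k=\kappa((m-1)(p-6))\leq n$ and $\beta=n/k\geq 1$. Take $X$
nilpotent with $k$ balanced Weyr numbers. Then $X^k=0$,
$\gamma(X)=\gamma_k$ and $\alpha=\alpha(X)<\beta+1$. Moreover
\[
n\beta\leq\gamma_k\leq(m-1)(p-6).
\]
As $n\geq 4p$, this gives $m>4\beta+1\geq 2\beta+3>2\alpha+1$. As
$n\geq 4m$, it gives $p-6\geq 4\beta$, and so
\[
p-\frac nm\geq 6+(p-6)\Big(1-\frac1\beta\Big)\geq 4\beta+2>2\alpha+2.
\]
The single terms are at most one $\alpha$ and one $\alpha-1$, so
$\delta(X)\leq 2\alpha-2\leq m-1$. Thus \eqref{eq:Main} holds and Theorem
\ref{Th:Main}(ii) applies.
\vskip 0.2cm

(ii)\quad Here $\min(m,p)\to\infty$ and $n^2/(mp)\to\infty$, and (i)
eventually applies. Fix $\epsilon>0$ and let
$k=\lceil(1+\epsilon)n^2/(mp)\rceil$, so that $k=o(mp)$. A balanced list
gives
\[
\gamma_k\leq\frac{n^2}k+\frac k4\leq\frac{mp}{1+\epsilon}+o(mp),
\]
which is eventually below $(m-1)(p-6)$. Then $T(n,m,p)\leq k$.
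\vskip 0.2cm

(iii)\quad Let $\alpha=mp/n$, so $2\alpha\leq\min(m,p)$. Take $X$ nilpotent
with $\alpha$ Jordan blocks of size $n/\alpha=n^2/(mp)$. All its Weyr
numbers equal $\alpha$, and $\gamma(X)=mp$. Theorem \ref{Th:Main}(iii)
applies.
\qed

\begin{example}
{\rm
Let $m=p=100$ and $n=1000$. For a generic system, pole placement guarantees
a real gain with $A_{\rm cl}^{1000}=0$. By Corollary
\ref{Co:Deadbeat}(iii) there is a real gain with $A_{\rm cl}^{100}=0$. No
gain, not even a complex one, gives $A_{\rm cl}^{99}=0$.
}
\qed
\end{example}

{\bf Proof of Corollary \ref{Co:Completion}}\quad
If $\gamma(X)>p^2$, the similarity class of $X$ has dimension less than
$n^2+2np$, the number of prescribed entries. This gives the last claim.

Under (a) or (b), Theorem \ref{Th:Main} shows that $X$ is generically
assignable for systems with $n+p$ states, $p$ inputs and $p$ outputs. Given
$A,B,C$, choose $(A_1,B_1,C_1)$ close to
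\[
\left(\begin{smallmatrix}A&B\\ C&0\end{smallmatrix}\right),\qquad
\left(\begin{smallmatrix}0\\ I_p\end{smallmatrix}\right),\qquad
(0~~I_p),
\]
such that $A_1+B_1KC_1$ is similar to $X$ for some real $K$.

Let $S$ be a matrix close to $I$ whose first $n$ columns span $\ker C_1$
and whose last $p$ columns form $B_1$. Then
\[
S^{-1}(A_1+B_1KC_1)S=S^{-1}A_1S+{\rm diag}\{0_n,~KC_1B_1\}.
\]
This matrix is similar to $X$, and its three prescribed blocks are close to
$A,B,C$. The triples which admit a completion are therefore dense. They
form a semialgebraic set, so a generic triple admits one.
\qed

\begin{thebibliography}{SADG}

\bibitem[AL]{AL} D. Alpay and I. Lewkowicz, Minimal state space
realization, static output feedback and matrix completion of families of
systems, arXiv:1305.1756, 2013.

\bibitem[AB]{AB} M. F. Atiyah and R. Bott, The moment map and equivariant
cohomology, {\em Topology} 23 (1984), 1--28.

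\bibitem[Be]{Be} P. Belkale, Geometric proofs of Horn and saturation
conjectures, {\em J. Algebraic Geom.} 15 (2006), 133--173.

\bibitem[BCR]{BCR} J. Bochnak, M. Coste and M.-F. Roy, {\em Real Algebraic
Geometry}, Springer, 1998.

\bibitem[BB]{BB} R. W. Brockett and C. I. Byrnes, Multivariable Nyquist
criteria, root loci, and pole placement: a geometric viewpoint, {\em IEEE
Trans. Automat. Control} 26 (1981), 271--284.

\bibitem[CM]{CM} D. H. Collingwood and W. M. McGovern, {\em Nilpotent
Orbits in Semisimple Lie Algebras}, Van Nostrand Reinhold, 1993.

\bibitem[Cr]{Cr} G. Cravo, Matrix completion problems, {\em Linear Algebra
Appl.} 430 (2009), 2511--2540.

\bibitem[DM]{DM} T. E. Djaferis and S. K. Mitter, The generalized pole
assignment problem, {\em Proc. IEEE Conf. Decision and Control}, 1979.

\bibitem[DV]{DV} F. M. Dopico and P. Van Dooren, Robustness and
perturbations of minimal bases II: the case with given row degrees,
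{\em Linear Algebra Appl.} 576 (2019), 268--300.

\bibitem[EG]{EG} A. Eremenko and A. Gabrielov, Pole placement by static
output feedback for generic linear systems, {\em SIAM J. Control Optim.}
41 (2002), 303--312.

\bibitem[FM1]{FM1} L. M. Feh\'er and \'A. K. Matszangosz, Real solutions of
a problem in enumerative geometry, {\em Period. Math. Hungar.} 73 (2016),
137--156.

\bibitem[FM2]{FM2} L. M. Feh\'er and \'A. K. Matszangosz, Halving spaces
and lower bounds in real enumerative geometry, {\em Algebr. Geom. Topol.}
22 (2022), 433--472.

\bibitem[Fu]{Fu} W. Fulton, {\em Intersection Theory}, 2nd edition,
Springer, 1998.

\bibitem[Ha]{Ha} Z. Hao, Failure of static output feedback stabilization in
dimension twelve with three inputs and four outputs, arXiv:2612.25952, 2026.

\bibitem[HRW]{HRW} J. W. Helton, J. Rosenthal and X. Wang, Matrix
extensions and eigenvalue completions, the generic case, {\em Trans. Amer.
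Math. Soc.} 349 (1997), 3401--3408.

\bibitem[Ka]{Ka} T. Kailath, {\em Linear Systems}, Prentice-Hall, 1980.

\bibitem[KRW]{KRW} M. Kim, J. Rosenthal and X. Wang, Zero assignment, pole
placement and matrix extension problems: a common point of view,
arXiv:math/9903174, 1999.

\bibitem[Kl]{Kl} A. A. Klyachko, Stable bundles, representation theory and
Hermitian operators, {\em Selecta Math.} 4 (1998), 419--445.

\bibitem[KT]{KT} A. Knutson and T. Tao, The honeycomb model of $GL_n(\C)$
tensor products I: proof of the saturation conjecture, {\em J. Amer. Math.
Soc.} 12 (1999), 1055--1090.

\bibitem[LK]{LK} J. Leventides and N. Karcanias, Global asymptotic
linearisation of the pole placement map: a closed-form solution for the
constant output feedback problem, {\em Automatica} 31 (1995), 1303--1309.

\bibitem[Lo]{Lo} J. J. Loiseau, Pole placement and related problems,
{\em Kybernetika} 28 (1992), no. 2.

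\bibitem[MT]{MT} E. Mukhin and V. Tarasov, Lower bounds for numbers of real
solutions in problems of Schubert calculus, {\em Acta Math.} 217 (2016),
177--193.

\bibitem[Po]{Po} A. Pokrzywa, On perturbations and the equivalence orbit of
a matrix pencil, {\em Linear Algebra Appl.} 82 (1986), 99--121.

\bibitem[Ro]{Ro} H. H. Rosenbrock, {\em State-Space and Multivariable
Theory}, Nelson, 1970.

\bibitem[RH]{RH} H. H. Rosenbrock and G. E. Hayton, The general problem of
pole assignment, {\em Internat. J. Control} 27 (1978), 837--852.

\bibitem[RSW]{RSW} J. Rosenthal, J. M. Schumacher and J. C. Willems,
Generic eigenvalue assignment by memoryless real output feedback,
{\em Systems Control Lett.} 26 (1995), 253--260.

\bibitem[SADG]{SADG} V. L. Syrmos, C. T. Abdallah, P. Dorato and
K. Grigoriadis, Static output feedback: a survey, {\em Automatica} 33
(1997), 125--137.

\bibitem[Wa]{Wa} X. Wang, Pole placement by static output feedback,
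{\em J. Math. Systems Estim. Control} 2 (1992), 205--218.

\end{thebibliography}

\end{document}
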